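# THE OUT-OF-SAMPLE COST OF AVERAGING COPULAS: MINIMAX RATES WITH MANY CANDIDATES AND UNKNOWN MARGINS

Claude

*Autonomous unpublished manuscript*

An unknown copula can be approximated by a weighted average of $K$ candidate copulas. We determine how much is lost, relative to the best weights, when the weights are chosen from $T$ i.i.d. observations in a fixed dimension $p\ge2$. The candidates are nonrandom, and the loss is $T$ times the squared error integrated under the true copula. With known margins, the minimax excess loss has order
$$\min\{K,\ [T\log(e+K/T^{\gamma})]^{\gamma},\ T^{1/3}\},\qquad \gamma=p/(3p+1).$$
With unknown margins and an $\alpha$-Hölder copula density bounded away from zero and infinity, $0\le\alpha\le1$, the term $T^{(1-\alpha)/(2-\alpha)}$ must be added. Both orders are exact when $\log K\le T^{1/(3p)}$, and exact up to a power of $\log T$ otherwise. With unknown margins and an unrestricted true copula, the order is $T^{1/2}$ for every $K\ge2$. The cross-validation criterion of Liu, Long, Zhang, and Li (2019) attains all the upper bounds.

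## 1. INTRODUCTION

A copula is a distribution function on $[0,1]^p$ with uniform margins. Every joint distribution with continuous margins $F_1,\dots,F_p$ has the form $C_0\{F_1(x_1),\dots,F_p(x_p)\}$ for a unique copula $C_0$ (Nelsen, 2006). Convex combinations of copulas are again copulas, so a researcher with several imperfect dependence models can average them.

Liu, Long, Zhang, and Li (2019; henceforth LLZL) chose the averaging weights by $J$-fold cross-validation. They proved that the ratio of the resulting in-sample squared loss to the best attainable loss tends to one. Their theorem requires that the number $K$ of candidates be fixed and that the best attainable loss grow faster than $T^{1/2}$. They left the case $K\to\infty$ open, and they assessed out-of-sample performance numerically.

This article asks how close any choice of weights can come to the best weights out of sample. For i.i.d. data and nonrandom candidates, we find two separate costs.

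The first cost comes from the number of candidates. It is proportional to $K$ until $K$ reaches $T^{p/(3p+1)}$, and then grows very slowly. For bivariate data and $K=T$, it has order $(T\log T)^{2/7}$.

The second cost comes from the unknown margins. It is present with only two candidates. For copula densities bounded above and below, it ranges from a constant when the density is Lipschitz to $T^{1/2}$ when no smoothness is assumed. Cross-validation attains our upper bounds without knowledge of the smoothness. It is also asymptotically optimal, for arbitrary $K$, whenever the best attainable loss diverges, and we find the exact worst-case speed of that convergence.

The closest earlier theory concerns convex aggregation in regression. On our scale its minimax rate is $\min\{K,[T\log(e+K/T^{1/2})]^{1/2}\}$ (Tsybakov, 2003), and least squares attains it (Lecué, 2013; Bellec, 2019). For copulas, this formula is polynomially too large with many candidates and known margins. It is polynomially too small with two candidates and unknown margins. Peng, Li, and Yang (2023) and Peng (2025) studied the limits of Mallows model averaging, also in regression. Our ceiling $T^{1/3}$ reflects the known entropy of distribution functions (Blei, Gao, and Li, 2007; Fang, Guntuboyina, and Sen, 2021). To our knowledge, the exponents $p/(3p+1)$ and $(1-\alpha)/(2-\alpha)$ are new in aggregation.

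The second cost also contrasts with familiar results on estimated margins. Rank-based estimators of smooth copula densities attain the usual rates up to logarithms (Autin, Le Pennec, and Tribouley, 2010), and ranks can even reduce asymptotic variances (Genest and Segers, 2010).

Section 2 sets up the problem and Section 3 states the results. Section 4 constructs the least favorable designs. Section 5 gives an example with two fixed polynomial candidates, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2. AVERAGING COPULAS: A BRIEF INTRODUCTION

Let $X_1,\dots,X_T$ be i.i.d. in $\mathbb R^p$, with continuous margins $F_i$ and copula $C_0$. Put $U_t=(F_1(X_{t1}),\dots,F_p(X_{tp}))$. Let $\widetilde U_t$ be the vector of coordinatewise ranks of $X_t$, divided by $T+1$. We identify a copula with its probability measure and write $\Pi$ for the independence copula.

The candidates $C_1,\dots,C_K$ are nonrandom copulas that may depend on $T$. Candidates fitted to a separate sample are covered by conditioning. For $\mathbf w$ in the unit simplex $\mathcal W$, let $C_{\mathbf w}=\sum_kw_kC_k$ and
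$$R_T(\mathbf w)=T\int(C_{\mathbf w}-C_0)^2\,dC_0,\qquad \xi_T=\min_{\mathbf w\in\mathcal W}R_T(\mathbf w).$$
Thus $R_T$ is the expected total squared error at $T$ new draws from $C_0$. We call $R_T(\mathbf w)-\xi_T$ the excess loss.

Split the sample into a fixed number $J$ of folds, each of size at least $T/(2J)$. Let $Y_t$ be the empirical distribution function of the fold containing $X_t$, evaluated at $X_t$. When the candidates have no parameters to refit, the criterion of LLZL is
$$CV_J(\mathbf w)=\sum_{t=1}^T\{C_{\mathbf w}(\widetilde U_t)-Y_t\}^2.$$
Let $\widehat{\mathbf w}$ minimize it over $\mathcal W$. With known margins, let $\widehat{\mathbf w}^{\circ}$ minimize the same criterion with $U_t$ in place of $\widetilde U_t$.

Let $\mathcal C$ be the set of all copulas. Fix $B\ge2$. For $\alpha\in[0,1]$, let $\mathcal C_\alpha$ consist of the copulas with a density $c$ such that
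$$B^{-1}\le c\le B,\qquad |c(u)-c(v)|\le B|u-v|_1^\alpha .$$
For $\alpha=0$ this imposes no smoothness. The minimax excess loss over a class $\mathcal P$ of copulas is
$$M^{\rm un}(\mathcal P)=\sup_{C_1,\dots,C_K}\ \inf_{\widetilde{\mathbf w}}\ \sup_{C_0\in\mathcal P,\ F_1,\dots,F_p}\{ER_T(\widetilde{\mathbf w})-\xi_T\}.$$
The infimum is over all rules that map the data to $\mathcal W$. Define $M^{\rm kn}(\mathcal P)$ in the same way, except that the rule may use the margins.

We write $x\lesssim y$ if $x\le Ay$ for a constant $A$ depending only on $p,J,B$. We write $x\asymp y$ if also $y\lesssim x$. Throughout, $K\ge2$ and $T$ exceeds a threshold depending only on $p$ and $J$.

## 3. THEORETICAL RESULTS

Put $\gamma=p/(3p+1)$, $L=\log(e+K/T^\gamma)$, and
$$\psi=\min\{K,(TL)^\gamma,T^{1/3}\},\qquad \bar\psi=\min\{K,(TL)^\gamma,T^{1/3}(\log T)^{3(p+1)/2}\}.$$
If $\log K\le T^{1/(3p)}$, then $\psi\le\bar\psi\le2\psi$.

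**THEOREM 1** (Known margins). *For every $\alpha\in[0,1]$,*
$$\psi\lesssim M^{\rm kn}(\mathcal C_\alpha)\le M^{\rm kn}(\mathcal C)\lesssim\bar\psi .$$
*The upper bound holds for $\widehat{\mathbf w}^{\circ}$.*

**THEOREM 2** (Unknown margins). *For every $\alpha\in[0,1]$,*
$$\psi+T^{\frac{1-\alpha}{2-\alpha}}\ \lesssim\ M^{\rm un}(\mathcal C_\alpha)\ \lesssim\ \bar\psi+T^{\frac{1-\alpha}{2-\alpha}}.$$
*Moreover, $M^{\rm un}(\mathcal C)\asymp T^{1/2}$. Both upper bounds hold for $\widehat{\mathbf w}$.*

With $K$ fixed, unknown margins change the order for every $\alpha<1$. With $K=T$, they change it exactly when $\alpha<(p+1)/(2p+1)$. Table 1 shows the bivariate case.

**TABLE 1.** Exact order of the minimax excess loss for $p=2$

| Setting | $K$ fixed | $K=T$ |
|---|---|---|
| Known margins | $1$ | $(T\log T)^{2/7}$ |
| Unknown margins, $3/5\le\alpha\le1$ | $T^{(1-\alpha)/(2-\alpha)}$ | $(T\log T)^{2/7}$ |
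| Unknown margins, $0\le\alpha<3/5$ | $T^{(1-\alpha)/(2-\alpha)}$ | $T^{(1-\alpha)/(2-\alpha)}$ |
| Unknown margins, all copulas | $T^{1/2}$ | $T^{1/2}$ |

The next result accounts for the degree of misspecification.

**THEOREM 3.** *Suppose that the margins are unknown.*

*(i) For all $K$, all candidates, and all $C_0$, we have $ER_T(\widehat{\mathbf w})-\xi_T\lesssim1+\xi_T^{1/2}$.*

*(ii) For each $x\in[1,T]$, there are two candidates and two data distributions, both with $C_0\in\mathcal C_0$ and $\xi_T\asymp x$, with the following property. For every rule $\widetilde{\mathbf w}$, under one of the two distributions,*
$$\Pr\{R_T(\widetilde{\mathbf w})-\xi_T\ge x^{1/2}/A\}\ge1/4 .$$

Hence $R_T(\widehat{\mathbf w})/\xi_T=1+O_p(\xi_T^{-1/2})$ whenever $\xi_T\to\infty$, and no rule improves this speed uniformly. For our loss, the analog of Condition C.4 in LLZL can therefore be weakened from $\xi_T/T^{1/2}\to\infty$ to $\xi_T\to\infty$. Part (ii) with bounded $x$ shows that it cannot be dropped.

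**Remark 1.** The lower bounds concern weight rules and out-of-sample loss. They arise because the integrating measure $dC_0$ must be learned. For an in-sample loss the evaluation points are observed, and the usual inequality for projections on convex sets bounds the excess by the squared error of the $Y_t$.

**Remark 2.** LLZL also add a likelihood-fitted mixture to the candidate set. With fixed components, the resulting estimator is still a weight rule, so the lower bounds apply to it. Our upper bounds concern the criterion without this addition.

## 4. LEAST FAVORABLE DESIGNS

We use two types of designs, one for each cost. In both, the candidates carry a bias $\delta$ on the central cube $S=[1/4,3/4]^p$. A small change $q$ in the true density reweights this bias and shifts the best average by about $-\delta q$. Choosing weights then becomes as hard as estimating $q$.

Let $\chi(x)=\min(4x,1,4-4x)$ and $g_\delta(u)=\delta\prod_i\chi(u_i)$, where $0<\delta\le4^{-p}$. Then $g_\delta=\delta$ on $S$, and $\Pi+g_\delta$ is a copula whose density equals one on $S$. Let
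$$\varphi(x)=\sin(4\pi x)\{1_{[0,1/2]}(x)-1_{(1/2,1]}(x)\}.$$
We write $\|\cdot\|$ for the norm of $L^2(du)$ and put $Iq(u)=\int_{[0,u]}q$. The constant $\epsilon>0$ is small and depends only on $p$.

### 4.1. Type I Design: Many Candidates

Let $s\ge8$ and $1\le\ell\le s$ be powers of two, and let $\delta=4^{-p}$. Divide $S$ into $N=(2s)^p$ equal cubic cells. Label the intervals along each axis $1,\dots,s,s,\dots,1$. Assign a cell with labels $(k_1,\dots,k_p)$ to the class
$$a=(k_2-k_1,\dots,k_p-k_1)\bmod s .$$
There are $s^{p-1}$ classes, each with $2^ps$ cells. Let $S_a$ be the union of the cells in class $a$, and put $m_a=I(s^{p-1}1_{S_a}-1_S)$.

Arrange the cells of each class in an $\ell\times d$ array, where $d=2^ps/\ell$. Let $\phi_{arj}$ be the function $\prod_i\varphi(u_i)$ transported affinely from the unit cube to cell $(r,j)$ of class $a$. Let $(\omega_{ij})$ be a $d\times d$ Hadamard matrix. The $N$ functions
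$$e_{air}=2^p(N/d)^{1/2}\sum_{j=1}^d\omega_{ij}\phi_{arj}$$
are orthonormal. We also index them by $\nu=(a,i,r)$. With $\kappa=\epsilon T^{-1/2}$, the candidates are the $2^\ell N/\ell$ functions
$$C_{a,i,\tau}=\Pi+g_\delta+m_a+\frac{\kappa N}{\ell}\sum_{r=1}^{\ell}\tau_re_{air},\qquad\tau\in\{-1,1\}^\ell. \tag{1}$$
Each candidate moves all the central mass to one class. This permits large oscillations there while keeping the margins uniform.

For $\sigma\in\{-1,1\}^N$, put $h_\sigma=\kappa\sum_\nu\sigma_\nu e_\nu$ and $q_\sigma=-h_\sigma/\delta$. The possible true densities are $1+q_\sigma$.

**PROPOSITION 1.** *Suppose that $sN^3\le T\ell$. The functions (1) are copulas, and each $1+q_\sigma$ is the density of a copula that belongs to every $\mathcal C_\alpha$. Even with known margins, every rule has expected excess loss at least $\epsilon^2N/16$ for some $\sigma$.*

### 4.2. Type II Design: Unknown Margins

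Suppose either that $\rho=1$ and $\alpha\in[0,1]$, or that $T^{-1/2}\le\rho\le1$ and $\alpha=0$. Put
$$\delta=4^{-p}\rho,\qquad \tau=T^{-1/2}/24,\qquad n=\lfloor(T^{1/2}/\rho)^{1/(2-\alpha)}\rfloor .$$
In both cases $1\le n\le T^{1/2}$. Define
$$\beta(x)=\epsilon n^{-\alpha}\sin^3(6\pi nx)1_{[1/3,2/3]}(x),\qquad b(u)=\prod_{i=2}^p\varphi(2u_i-\tfrac12),$$
and let $q_\pm(u)=\beta(u_1\mp\tau)b(u)$.

The distribution $P_\pm$ has copula density $1+q_\pm$, first margin $F_\pm(x)=x\pm\tau\chi(x)$ on $[0,1]$, and uniform remaining margins. The change of margin hides the shift of the oscillation. The two candidates are
$$\Pi+g_\delta\pm h,\qquad h=\delta(q_--q_+)/2. \tag{2}$$

**PROPOSITION 2.** *The functions (2) are copulas, and the copulas of $P_\pm$ belong to $\mathcal C_\alpha$. For every rule, under one of $P_\pm$, the excess loss is at least $\rho^2n^{2-2\alpha}/A$ with probability at least $1/4$. If $\alpha=0$, then $\xi_T\asymp T\rho^2$ under both distributions.*

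## 5. AN EXAMPLE WITH FIXED CANDIDATES

The candidates in Section 4 vary with $T$. If singular true copulas are allowed, the order $T^{1/2}$ already occurs for two fixed polynomials. Take $p=2$ and the candidates $\Pi\pm h$, where
$$h(u,v)=\epsilon\,uv(1-u)(1-v)(2u-v)(2-2u-v).$$
They are copulas for small $\epsilon$.

Let $Z$ have density $2\theta$ on $[0,1/2]$ and $2(1-\theta)$ on $(1/2,1]$. We observe $X=(Z,1-|2Z-1|)$. Its copula is the tent copula described by Nelsen (2006). It puts mass $\theta$ on the segment $u=\theta v$ and mass $1-\theta$ on the segment $u=1-(1-\theta)v$, with $v$ uniform on each.

On both segments $C_0=\theta v$. Thus $\Pi-C_0$ equals $-\theta v(1-v)$ on the first and $(1-\theta)v(1-v)$ on the second. Put $\tau=2\theta-1$ and $k(v)=\epsilon v^3(2-v)(1-v)^2/2$. On the two segments, $h$ equals $\tau k(v)+O(\tau^2)$ and $-\tau k(v)+O(\tau^2)$, respectively. Uniformly in $|y|\le1$, the loss of $\Pi+yh$ is therefore
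$$T\int(\Pi-C_0)^2dC_0-T\mu\tau y+O(T\tau^2),\qquad \mu=\int_0^1v(1-v)k(v)\,dv>0 .$$

For $\tau=\pm T^{-1/2}/4$, the two laws of $X$ have chi-squared divergence at most $1/(2T)$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. Under one of them, any rule chooses $\tau y\le0$ with probability at least $1/4$. Its excess loss is then at least $\mu T^{1/2}/4-O(1)$. With known margins, Theorem 1 gives a bounded expected excess loss for the same candidates.

## 6. CONCLUSION

For i.i.d. data and nonrandom candidates, the out-of-sample cost of choosing copula weights has two parts. One is governed by the number of candidates. The other is governed by the roughness of the true density and appears only when the margins are unknown. When $\log K\le T^{1/(3p)}$, no rule improves on cross-validation by more than a constant factor in the worst case over the classes considered.

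For larger $K$, a logarithmic gap remains between $\psi$ and $\bar\psi$. We have not extended the upper bounds to parameters refitted on the same sample or to residuals from a dynamic model. The lower bounds hold in any larger model that contains our designs.

## REFERENCES

Aistleitner, C. & J. Dick (2014) Low-discrepancy point sets for non-uniform measures. *Acta Arithmetica* 163, 345–369.

Autin, F., E. Le Pennec, & K. Tribouley (2010) Thresholding methods to estimate copula density. *Journal of Multivariate Analysis* 101, 200–222.

Bellec, P.C. (2019) Localized Gaussian width of M-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* 25, 3016–3040.

Blei, R., F. Gao, & W.V. Li (2007) Metric entropy of high dimensional distributions. *Proceedings of the American Mathematical Society* 135, 4009–4018.

Chernozhukov, V., D. Chetverikov, & K. Kato (2014) Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42, 1564–1597.

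Fang, B., A. Guntuboyina, & B. Sen (2021) Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics* 49, 769–792.

Feldman, V. & J. Vondrák (2018) Generalization bounds for uniformly stable algorithms. *Advances in Neural Information Processing Systems* 31.

Genest, C. & J. Segers (2010) On the covariance of the asymptotic empirical copula process. *Journal of Multivariate Analysis* 101, 1837–1845.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Kiefer, J. (1961) On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics* 11, 649–660.

Lecué, G. (2013) Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* 19, 2153–2166.

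Liang, T., A. Rakhlin, & K. Sridharan (2015) Learning with square loss: Localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*.

Liu, G., W. Long, X. Zhang, & Q. Li (2019) Detecting financial data dependence structure by averaging mixture copulas. *Econometric Theory* 35, 777–815.

Nelsen, R.B. (2006) *An Introduction to Copulas*, 2nd ed. Springer.

Peng, J. (2025) Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J., Y. Li, & Y. Yang (2023) On optimality of Mallows model averaging. arXiv:2309.13239.

Tsybakov, A.B. (2003) Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, pp. 303–313. Springer.

Vasil'eva, A.A. (2026) Kolmogorov widths of an intersection of Besov classes with dominating mixed smoothness in a Besov space. arXiv:2606.11436.

## APPENDIX

### A.1. Notation and Standard Tools

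Write $Qf=\int f\,dQ$ and $P=C_0$. Let $P_T$ be the empirical measure of the $U_t$. Let $C^*$ be an optimal average, and put
$$g=C^*-C_0,\qquad \mathcal H=\{C_{\mathbf w}-C^*:\mathbf w\in\mathcal W\}.$$
Let $\mathcal D$ be the set of differences of two copulas. Its members are bounded by one and are 1-Lipschitz for $|\cdot|_1$.

*Ranks.* Let $G_i(x)=(T+1)^{-1}\sum_t1\{U_{ti}\le x\}$ and $G(u)=(G_1(u_1),\dots,G_p(u_p))$. Then $\widetilde U_t=G(U_t)$ almost surely. Put
$$D=\sum_i\sup_{0\le x\le1}|G_i(x)-x|,\qquad V^2=\sum_t\{Y_t-C_0(\widetilde U_t)\}^2 .$$
The uniform error of an empirical distribution function based on $n$ observations exceeds $x$ with probability at most $Ae^{-nx^2}$ (Kiefer, 1961). Hence
$$TED^2\lesssim1,\qquad EV^2\lesssim1,\qquad \Pr\{D>A(\log T/T)^{1/2}\}\lesssim T^{-1}. \tag{A.1}$$

*Entropy.* By Theorem 1 of Aistleitner and Dick (2014), every distribution function on $[0,1]^p$ is uniformly within $63\sqrt p\,(2+\log_2m)^{(3p+1)/2}/m$ of the empirical distribution function of some $m$ points. For a copula, rounding these points up to a grid of mesh $1/m$ adds at most $p/m$. There are at most $(m+1)^{pm}$ rounded configurations. The covering numbers of $\mathcal D$ in the supremum norm thus satisfy
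$$\log\mathcal N(x)\lesssim x^{-1}\{\log(e/x)\}^{3(p+1)/2},\qquad0<x\le1. \tag{A.2}$$

*Symmetrization.* Let $Z_1,\dots,Z_n$ be i.i.d. from a copula $Q$, with empirical measure $Q_n$. Let $\sigma_t$ be independent uniform signs. Suppose that $f$ ranges over a class containing zero, and that $a_f$ are bounded functions with $a_0=0$. Introducing an independent sample and swapping pairs gives
$$E\sup_fn\{|(Q_n-Q)a_f|-\eta(Q_n+Q)f^2\}\le4E\sup_f\sum_t\{\sigma_ta_f(Z_t)-\eta f(Z_t)^2\}. \tag{A.3}$$
This is the offset symmetrization of Liang, Rakhlin, and Sridharan (2015).

*Testing.* If two laws have chi-squared divergence at most $1/(2T)$, then their $T$-fold products have total variation distance at most $1/2$, by Pinsker's inequality.

### A.2. Four Lemmas

**LEMMA 1.** *For $0<\eta\le1$, the variable*
$$W_\eta=\sup_{f\in\mathcal D}n\{|(Q_n-Q)f^2|-\eta(Q_n+Q)f^2\}$$
*satisfies $EW_\eta\lesssim1/\eta$.*

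*Proof.* Apply (A.3) and condition on the $Z_t$. Let $M(r)$ be the supremum of $\sum_t\sigma_tf(Z_t)^2$ over those $f\in\mathcal D$ with $\sum_tf(Z_t)^2\le r^2$. On this set the process is sub-Gaussian for the metric $2r\|f-f'\|_\infty$. Dudley's entropy bound and (A.2) give $EM(r)^4\lesssim r^4$.

Put $r_k=2^k/\eta$, and use $(x-y)_+\le x^4/y^3$. The expected supremum on the right of (A.3) is at most
$$EM(r_0)+\sum_{k\ge1}E\{M(r_k)-\eta r_k^2/4\}_+\lesssim\eta^{-1}+\sum_{k\ge1}\eta^{-3}r_k^{-2}\lesssim\eta^{-1}.\qquad∎$$

The next lemma is the source of the exponent $\gamma$. Allocating dimensions across dyadic levels is standard for widths of mixed-smoothness classes; see Vasil'eva (2026) for intersections of such classes. Here we need a bound that holds under every measure.

**LEMMA 2.** *For every probability measure $\mu$ on $[0,1)^p$ and every $N\ge1$, there is a linear space of dimension $\lesssim N$ whose squared $L^2(\mu)$ distance from every copula is $\lesssim N^{-1-1/p}$.*

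*Proof.* We may take $N=2^{ps}$ with $s\ge0$ an integer. For $j\in\{1,2,\dots\}^p$, the half-open dyadic boxes with sides $2^{-j_1},\dots,2^{-j_p}$ form level $j$. There are $2^{|j|}$ of them, where $|j|=\sum_ij_i$.

If every side of a box $R$ is the right half of its parent interval, let $a_R$ be the $C$-mass of the product of the corresponding left halves. Otherwise let $a_R=0$. The binary expansions of the coordinates of $u$ give
$$C(u)=\sum_j\ \sum_{R\text{ in level }j}a_R1_R(u).$$
Within a level, $\sum_Ra_R\le1$. Uniform margins give $a_R\le2^{-\max_ij_i}$. Hence $\sum_Ra_R^2\le2^{-\max_ij_i}$.

Put $t=\max_ij_i-s$. If $t\le0$, retain all boxes of level $j$. These levels contribute at most $2^pN$ boxes in total. If $t\ge1$, retain the $\min(2^{|j|},\lfloor N2^{-t/2}\rfloor)$ boxes of largest $\mu$-mass. With $\theta=1/(4p)$, the number retained for a given $t\ge1$ is at most
$$\sum_{\max_ij_i\le s+t}2^{\theta|j|}(N2^{-t/2})^{1-\theta}\lesssim N2^{t\{\theta p-(1-\theta)/2\}}\le N2^{-3t/16}.$$
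The retained indicators therefore span a space of dimension $\lesssim N$, which does not depend on $C$.

A discarded box has $\mu$-mass at most $2^{t/2}/N$. The discarded part of level $j$ thus has squared norm at most $N^{-1-1/p}2^{-t/2}$. Boxes are discarded only if $|j|>ps-t/2$. This forces $s-pt<j_i\le s+t$ for all $i$, which leaves at most $\{(p+1)t\}^p$ levels for each $t$. Since $\sum_tt^p2^{-t/4}<\infty$, the triangle inequality completes the proof. ∎

In the next two lemmas, $T/(2p)\le n\le T$, the function $b$ is nonrandom with $|b|\le1$, and constants may also depend on $\eta>0$.

**LEMMA 3.** $E\sup_{h\in\mathcal H}T\{|(Q_n-Q)(bh)|-\eta Qh^2\}\lesssim\bar\psi$.

*Proof.* Lemma 1 gives $(Q_n+Q)h^2\le4Qh^2+2W_{1/2}/n$. By (A.3), it suffices to bound, for each fixed $\eta>0$ and conditionally on the $Z_t$,
$$\Omega(\mathcal X)=E\sup_{x\in\mathcal X}\{\langle\sigma,x\rangle-\eta|x|_2^2\},\qquad\mathcal X=\{((bh)(Z_t))_{t\le n}:h\in\mathcal H\}.$$
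For a subspace of dimension $d$, completing the square gives $\Omega=d/(4\eta)$. For a set of $M$ points, $\Omega\le(\log M)/(2\eta)$, because $E\exp\{2\eta\langle\sigma,x\rangle-2\eta^2|x|_2^2\}\le1$. The first fact gives $\Omega(\mathcal X)\lesssim K$.

Next take a net of $\mathcal H$ of radius $r=T^{-1/3}$ in the supremum norm. If $\pi x$ corresponds to the net point assigned to $x$, then $|x|_2^2\ge|\pi x|_2^2/2-Tr^2$. Apply the finite-set bound to $\pi x$ and Dudley's bound to $x-\pi x$. By (A.2),
$$\Omega(\mathcal X)\lesssim\log\mathcal N(r/2)+Tr^2+T^{1/2}\int_0^r\{\log\mathcal N(x)\}^{1/2}dx\lesssim T^{1/3}(\log T)^{3(p+1)/2}.$$

It remains to prove the bound $N=(TL)^\gamma$. If $L>N$, then $N\ge T^{\gamma/(1-\gamma)}\ge T^{2/5}$ and the last display suffices. So assume that $L\le N$.

Apply Lemma 2 with $\mu=Q_n$, multiply the resulting space by $b$, and evaluate it at the $Z_t$. Write $x=x'+x''$, where $x'$ is the orthogonal projection on this subspace of $\mathbb R^n$. The objective defining $\Omega$ splits into a term in $x'$ and a term in $x''$. The first contributes $\lesssim N$. The vectors $x''$ lie in the convex hull of $K$ vectors whose squared lengths are at most $v\lesssim TN^{-1-1/p}$.

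We now use Maurey's sampling argument, as in Lecué (2013) and Bellec (2019). Put $m=\lceil N/L\rceil$. Each $x''$ is the mean of a random average $\bar x$ of $m$ of these vectors, with $E|\bar x|_2^2\le|x''|_2^2+v/m$. The objective at $x''$ is therefore at most $\eta v/m$ plus its maximum over all such averages. Since $K/m\le Le^L$, the number of averages is at most $\{e(1+K/m)\}^m\le e^{3mL}$. Hence
$$\Omega(\mathcal X)\lesssim N+mL+v/m\lesssim N+TLN^{-2-1/p}=2N.\qquad∎$$

**LEMMA 4.** *Suppose that $Z_1,\dots,Z_n$ are functions of disjoint fixed blocks of $U_1,\dots,U_T$, each of size at most $p$. Then*
$$E\sup_{h\in\mathcal H}T\big\{\big|(Q_n-Q)[b\cdot(gh)\circ G]\big|-\eta Qh^2\big\}\lesssim\bar\psi .$$

*Proof.* Put $\Delta_h=b\{(gh)\circ G-gh\}$. Apply Lemma 3 with $bg$ in place of $b$. Since $\bar\psi\ge\min(K,T^{2/7})$, it remains to show that
$$E\sup_hn|(Q_n-Q)\Delta_h|\lesssim\min(K^{1/2},T^{1/4}\log T). \tag{A.4}$$

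For the first bound we use a stability calculation of the kind in Feldman and Vondrák (2018). Fix $h$ and let $\zeta_t=\Delta_h(Z_t)-Q\Delta_h$. Superscripts will indicate blocks whose summands are deleted from $G$. Since $gh$ is 2-Lipschitz, each deletion changes $\zeta_t$ by $\lesssim1/T$. By (A.1), $E(\zeta_t^t)^2\lesssim1/T$.

For $r\ne t$, both $\zeta_t^t$ and $\zeta_t^{rt}$ have mean zero given the observations outside block $t$. Also, $\zeta_t^{rt}$ does not depend on block $r$. The same holds with $r$ and $t$ exchanged. Therefore
$$|E\zeta_t^t\zeta_r^r|=|E(\zeta_t^t-\zeta_t^{rt})(\zeta_r^r-\zeta_r^{rt})|\lesssim T^{-2}.$$
It follows that $E(\sum_t\zeta_t)^2\lesssim1$. The supremum in (A.4) is attained at one of the $K$ functions $C_k-C^*$, which gives the bound $K^{1/2}$.

For the second bound, a product of two distribution functions is the distribution function of a coordinatewise maximum of independent vectors. Hence $(gh)(z)=\int1\{z\ge x\}\,d\mu(x)$ for a signed measure $\mu$ of total variation at most four. The set $\{z:G(z)\ge x\}$ is an upper orthant, possibly empty. It differs from $\{z\ge x\}$ only where $|z_i-x_i|\le D$ for some $i$, and that set has $Q$-mass at most $2pD$.

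Put $v=A(\log T/T)^{1/2}$. Outside an event of probability $\lesssim1/T$, the supremum in (A.4) is thus at most
$$4\sup n|(Q_n-Q)\{b(1_O-1_{O'})\}|,$$
taken over orthants with $Q(O\triangle O')\le v$. The exceptional event contributes $\lesssim1$ to the expectation. For a class bounded by one, with polynomial uniform covering numbers and second moments at most $v$, the expected supremum is at most a constant times $\{nv\log(e/v)\}^{1/2}+\log(e/v)$ (Chernozhukov, Chetverikov, and Kato, 2014, Corollary 5.1). Orthants form a VC class, so this bound applies and is $\lesssim T^{1/4}\log T$. ∎

### A.3. Proofs of the Upper Bounds

*A basic inequality.* Let $\widetilde P$ be the empirical measure of the $\widetilde U_t$, and let $\hat h=C_{\widehat{\mathbf w}}-C^*$. The first-order condition for $\widehat{\mathbf w}$ gives
$$2T\widetilde P(g\hat h)\le-2T\widetilde P\hat h^2+2V(T\widetilde P\hat h^2)^{1/2}\le-\tfrac74T\widetilde P\hat h^2+4V^2 .$$
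For $h\in\mathcal D$ we have $|(\widetilde Ph^2)^{1/2}-(P_Th^2)^{1/2}|\le D$. By (A.1) and Lemma 1 with a small fixed $\eta$, there is a variable $W\ge0$ with $EW\lesssim1$ such that $T\widetilde Ph^2\ge\frac67TPh^2-W$ for all $h\in\mathcal D$. The excess loss equals $TP\hat h^2+2TP(g\hat h)$. Therefore
$$ER_T(\widehat{\mathbf w})-\xi_T\le A+2E\sup_{h\in\mathcal H}T\{|(\widetilde P-P)(gh)|-\tfrac14Ph^2\}. \tag{A.5}$$

*Theorem 1.* The same derivation applies to $\widehat{\mathbf w}^{\circ}$, with $U_t$ in place of $\widetilde U_t$ and $P_T$ in place of $\widetilde P$. Lemma 3 with $b=g$ gives the bound $\bar\psi$.

*Theorem 2 for $\mathcal C_\alpha$.* Let $c$ be the density of $C_0$. For $0<\lambda\le1$, put $\Lambda=B\lambda^{\alpha-1}$ and
$$c_\lambda(u)=\inf_v\{c(v)+\Lambda|u-v|_1\}.$$
This function is $\Lambda$-Lipschitz and lies in $[B^{-1},B]$. It satisfies $0\le c-c_\lambda\le\sup_{r>0}(Br^\alpha-\Lambda r)\le B\lambda^\alpha$.

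Let $\Pi_T$ be the product of the $p$ margins of $P_T$. For $f=gh$,
$$\begin{aligned}(\widetilde P-P)f={}&(P_T-P)(f\circ G)+(\Pi-\Pi_T)[c_\lambda\cdot f\circ G]+\Pi[(c-c_\lambda)(f\circ G-f)]\\&+\Pi_T[(c_\lambda-c_\lambda\circ G)\cdot f\circ G]+\{\Pi_T[(c_\lambda f)\circ G]-\Pi(c_\lambda f)\}.\end{aligned}$$
Call these terms $\Gamma_1,\dots,\Gamma_5$. Lemma 4 gives $E\sup_hT(|\Gamma_1|-Ph^2/12)\lesssim\bar\psi$.

For $\Gamma_2$ we use the representation of Hoeffding (1963). The measure $\Pi_T$ averages over the points $(U_{t_11},\dots,U_{t_pp})$. Averaging only over distinct indices changes it by $\lesssim1/T$ in total variation. The resulting measure is the average, over permutations $\pi$ of $\{1,\dots,T\}$, of the empirical measures of
$$Z_t^\pi=(U_{\pi(pt-p+1),1},\dots,U_{\pi(pt),p}),\qquad t\le\lfloor T/p\rfloor .$$
For each $\pi$, these vectors are i.i.d. from $\Pi$ and use disjoint blocks. Apply Lemma 4 with $b=c_\lambda/B$, use $\Pi h^2\le BPh^2$, and average over $\pi$. This gives $E\sup_hT(|\Gamma_2|-Ph^2/12)\lesssim\bar\psi$.

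Next, $|\Gamma_3|\le2B\lambda^\alpha D$. The image of $\Pi_T$ under $G$ is uniform on the grid $\{1,\dots,T\}^p/(T+1)$. Hence $|\Pi_T(F\circ G)-\Pi F|\le p\,\mathrm{Lip}(F)/T$ for every Lipschitz function $F$. It follows that $T|\Gamma_5|\lesssim\Lambda$ and
$$T|\Gamma_4|\le T\Lambda D(\Pi|h|+p/T)\le TPh^2/12+A\Lambda^2TD^2+A\Lambda .$$
Substituting into (A.5) and using (A.1), we obtain
$$ER_T(\widehat{\mathbf w})-\xi_T\lesssim\bar\psi+T^{1/2}\lambda^\alpha+\lambda^{2\alpha-2}.$$
The choice $\lambda=T^{-1/(4-2\alpha)}$ makes each of the last two terms equal to $T^{(1-\alpha)/(2-\alpha)}$.

*Theorem 3(i), and Theorem 2 for $\mathcal C$.* Put $V'=V+T^{1/2}D$. Uniformly in $\mathbf w$, the numbers $CV_J(\mathbf w)^{1/2}$ and $\{TP_T(C_{\mathbf w}-C_0)^2\}^{1/2}$ differ by at most $V'$. Hence
$$\{TP_T(C_{\widehat{\mathbf w}}-C_0)^2\}^{1/2}\le(TP_Tg^2)^{1/2}+2V'.$$
Square this inequality and apply Lemma 1 to both empirical norms. For $\eta\le1/4$ we obtain
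$$R_T(\widehat{\mathbf w})\le(1+A\eta)\xi_T+A(W_\eta+V'^2/\eta).$$
Taking expectations with $\eta=1/(4+\xi_T^{1/2})$ proves Theorem 3(i). Since $\xi_T\le T$, it also gives $M^{\rm un}(\mathcal C)\lesssim T^{1/2}$. ∎

### A.4. Proof of Proposition 1

Let $\Phi(x)=\int_0^x\varphi$. Both $\varphi$ and $\Phi$ vanish outside $[0,1]$. Both change sign under the shift from $[0,1/2]$ to $[1/2,1]$. We have $|\varphi'|\le4\pi$ and
$$\int\varphi=\int\varphi\Phi=\int\varphi^3=\int\varphi^2\Phi=0,\qquad\int\Phi^2\le\int\varphi^2=\tfrac12. \tag{A.6}$$

*The candidates.* Each coordinate slab of cells contains $2^{p-1}$ cells of each class, so $m_a$ has zero one-dimensional margins. The functions $g_\delta$ and $e_\nu$ vanish on the boundary of the unit cube. Hence (1) has uniform margins.

The density of $\Pi+g_\delta+m_a$ is nonnegative and equals $s^{p-1}$ on $S_a$. The mixed derivative of the last term in (1) is supported on $S_a$. Its absolute value is at most
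$$\frac{\kappa N}{\ell}\,2^p(N/d)^{1/2}(16\pi s)^p\lesssim\epsilon s^{p-1}\{sN^3/(T\ell)\}^{1/2}\le\epsilon s^{p-1}.$$
Thus (1) is a copula for small $\epsilon$.

For each of the $N/\ell$ pairs $(a,i)$, take $\tau_r=\sigma_{air}$, and average these candidates equally. Since $\sum_am_a=0$, the result is $\Pi+g_\delta+h_\sigma$. This copula is therefore an attainable average.

*The true copulas.* By (A.6), $q_\sigma$ has zero margins. The coefficient of each $\phi_{arj}$ in $q_\sigma$ is $\lesssim\kappa(Nd)^{1/2}$ in absolute value. The supremum norm and the Lipschitz constant of $q_\sigma$ are thus $\lesssim\epsilon(Ns^3/T)^{1/2}\le\epsilon$, because $Ns^3\le N^3\le T$. For small $\epsilon$, the copula belongs to every $\mathcal C_\alpha$ and $|q_\sigma|\le1/16$. Integrating cell by cell and using (A.6),
$$\|Iq_\sigma\|\le(4s)^{-p}\|q_\sigma\|=s^{-p}\|h_\sigma\|. \tag{A.7}$$

*Orthogonality.* Since $g_\delta$ is constant on $S$, we have $\int e_\nu g_\delta\,du=0$. Put $\bar\chi(x)=\int_x^1\chi$. By Fubini's theorem,
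$$\int m_ag_\delta\,du=\delta\int\prod_i\bar\chi(x_i)\,dm_a(x).$$
The signed measure $dm_a$ has total mass zero and is invariant under each reflection $x_i\mapsto1-x_i$. Also, $\bar\chi(x)+\bar\chi(1-x)$ is constant. Averaging over the reflections shows that $\int m_ag_\delta\,du=0$.

*The excess loss.* Since $g_\delta q_\sigma=-h_\sigma$,
$$(g_\delta+h_\sigma-Iq_\sigma)(1+q_\sigma)=g_\delta+z_\sigma,\qquad z_\sigma=h_\sigma q_\sigma-(1+q_\sigma)Iq_\sigma .$$
By (A.7) and $s\ge8$, we have $\|z_\sigma\|\le\|h_\sigma\|/8=\kappa N^{1/2}/8$.

For any $\mathbf w$, let $f=C_{\mathbf w}-(\Pi+g_\delta+h_\sigma)$. This function lies in the span of the $m_a$ and the $e_\nu$, so it is orthogonal to $g_\delta$. Comparison with the attainable average $\Pi+g_\delta+h_\sigma$ gives
$$\frac{R_T(\mathbf w)-\xi_T}{T}\ge\int f^2(1+q_\sigma)\,du+2\int fz_\sigma\,du\ge\frac{\|f\|^2}{4}-\frac{N\kappa^2}{16}. \tag{A.8}$$

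We finish with Assouad's argument. For a rule $\widetilde{\mathbf w}$, put $\hat\theta_\nu=\int(C_{\widetilde{\mathbf w}}-\Pi-g_\delta)e_\nu\,du$. Bessel's inequality gives $\|f\|^2\ge\sum_\nu(\hat\theta_\nu-\kappa\sigma_\nu)^2$.

If two sign vectors differ in one coordinate, their densities have chi-squared divergence at most $8\kappa^2/\delta^2$. This is at most $1/(2T)$ for small $\epsilon$, so the sample laws have total variation distance at most $1/2$. Since $(\hat\theta_\nu-\kappa)^2+(\hat\theta_\nu+\kappa)^2\ge2\kappa^2$, the average over $\sigma$ of $E_\sigma(\hat\theta_\nu-\kappa\sigma_\nu)^2$ is at least $\kappa^2/2$. By (A.8), the average expected excess loss is at least $TN\kappa^2/16=\epsilon^2N/16$. ∎

### A.5. Proof of Proposition 2

The function $\beta$ is twice continuously differentiable and has integral zero. It satisfies
$$\|\beta''\|_\infty\lesssim\epsilon n^{2-\alpha},\qquad|\beta(x)-\beta(y)|\lesssim\epsilon n^{-\alpha}\min(1,n|x-y|)\le\epsilon|x-y|^\alpha .$$
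Hence, for small $\epsilon$, the functions $1+q_\pm$ are densities of copulas in $\mathcal C_\alpha$. The functions $q_\pm$, $Iq_\pm$, and $h$ vanish outside $S$. The mixed derivative of $h$ is $\lesssim\delta\tau\epsilon n^{2-\alpha}\le\epsilon$ in absolute value, so the functions (2) are copulas.

Because $\chi=1$ on $[1/4,3/4]$ and $F_\pm$ is increasing, we have $\beta(F_\pm(x)\mp\tau)=\beta(x)$ on $[0,1]$. The density of $P_\pm$ is therefore
$$\{1\pm\tau\chi'(x_1)\}\{1+\beta(x_1)b(x)\}.$$
The chi-squared divergence equals $\int(2\tau\chi')^2/(1-\tau\chi')\le1/(2T)$. The sample laws thus have total variation distance at most $1/2$.

Every average has the form $\Pi+g_\delta+yh$ with $|y|\le1$. Its loss under $P_\pm$ is
$$T\int(g_\delta+yh-Iq_\pm)^2(1+q_\pm)\,du .$$
Integration over $u_2$ and (A.6) show that $h$, $h^2q_\pm$, $h\,Iq_\pm$, and $hq_\pm Iq_\pm$ all integrate to zero. Since $\|q_+\|=\|q_-\|$, we also have $\delta\int hq_\pm\,du=\mp\|h\|^2$. The loss is therefore exactly
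$$\xi_T+T\|h\|^2(y\mp1)^2 .$$
By the total variation bound, under one of $P_\pm$ any rule has $|y\mp1|\ge1$ with probability at least $1/4$.

To bound $\|h\|$ from below, note that $6\pi n\tau\le\pi/4$ and
$$\Big|\int\{\beta(x-\tau)-\beta(x+\tau)\}\cos(6\pi nx)\,dx\Big|=\tfrac14\epsilon n^{-\alpha}\sin(6\pi n\tau)\ge3\epsilon n^{1-\alpha}\tau .$$
With $\epsilon$ now fixed, the Cauchy–Schwarz inequality gives $T\|h\|^2\gtrsim\rho^2n^{2-2\alpha}$.

Finally, let $\alpha=0$. Then $|Iq_\pm|\le\epsilon/n\le2\epsilon\rho$, so the choice $y=0$ gives $\xi_T\lesssim T\rho^2$. Integrating only outside $S$ gives $\xi_T\ge T\int_{S^c}g_\delta^2\,du\gtrsim T\rho^2$. ∎

### A.6. Proofs of the Lower Bounds

Candidates may be repeated, so any design with at most $K$ candidates is admissible.

*Theorem 1.* First suppose that $\psi\ge2\cdot16^p$. Let $s$ be the largest power of two with $N=(2s)^p\le\psi/2$. Then $s\ge8$, $N\asymp\psi$, and $N^3\le T$. Let $\ell$ be the smallest power of two that is at least $\max(1,sN^3/T)$. Then $\ell\le s$, and Proposition 1 gives an expected excess loss $\gtrsim\psi$.

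It remains to check that $2^\ell N/\ell\le K$. If $\ell=1$, this follows from $2N\le\psi\le K$. If $\ell\ge2$, the identity $2sN^3=N^{1/\gamma}$ gives
$$T\ell<N^{1/\gamma}\le2T\ell .$$
The left inequality and $N\le(TL)^\gamma/2$ give $\ell\le L/8$, so $L\ge16$. The right inequality gives $N/\ell\le T^\gamma$. Hence
$$2^\ell N/\ell\le2^{L/8}T^\gamma\le(e^L-e)T^\gamma=K .$$

If $\psi<2\cdot16^p$, a constant lower bound suffices. Take $s=8$ and $\ell=1$, which satisfy $sN^3\le T\ell$ for large $T$, and fix one index $\nu$. The two functions $\Pi+g_\delta\pm\kappa e_\nu$ are averages of the copulas $\Pi+g_\delta+h_\sigma$, so they are copulas. Use them as candidates, with true densities $1\mp\kappa e_\nu/\delta$. The argument of Section A.4 with this single coordinate gives an expected excess loss of at least $\epsilon^2/16$.

*Theorem 2.* We have $M^{\rm un}(\mathcal C_\alpha)\ge M^{\rm kn}(\mathcal C_\alpha)\gtrsim\psi$. Proposition 2 with $\rho=1$ gives $M^{\rm un}(\mathcal C_\alpha)\gtrsim T^{(1-\alpha)/(2-\alpha)}$. Together these prove the first lower bound. The case $\alpha=0$ gives $M^{\rm un}(\mathcal C)\gtrsim T^{1/2}$.

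*Theorem 3(ii).* Apply Proposition 2 with $\alpha=0$ and $\rho=(x/T)^{1/2}$. Then $\xi_T\asymp x$ and $\rho^2n^2\ge\rho T^{1/2}/4=x^{1/2}/4$. ∎
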